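# Stability in Equilibrium Causal Twins: Hidden Effects, Sharp Rates, and Identification Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback system can have causal effects even when its variables are independent. With two linear equations, stability confines these effects to a bounded interval. We ask what stability identifies in larger systems and under nonlinear mechanisms. For uncorrelated linear systems with $d$ variables and spectral radius below $r$, the largest effect grows exponentially in $d$, at the rate $\exp\{-(2\pi+o(1))/r\}$ as $r\to0$. Effects remain $O(r)$ until $d$ is exponentially large in $1/r$. For monotone mechanisms and any positive continuous observational density, we determine the identifying content of almost-sure local stability. Up to closure, it is a single upper bound on a Jacobian determinant. For independent Gaussian observations, the largest average effect then grows at the much faster rate $\frac12\log(1+r^2)$. We find that effect exactly in a weak-feedback range and within a factor of three elsewhere.

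## 1 Introduction

A digital twin fitted to observational data is usually one of many models with the same law. With feedback, the ambiguity persists even for independent Gaussian variables. An acyclic linear model with independent noises would then have no edges, but rotating its equations produces cyclic models with nonzero effects (Ghassami et al., 2020). A natural response is to discard the models whose equilibria are unstable.

Dadgostari and Nazemi (2026a) show that this restriction matters. In their two-node example, a counterfactual is unbounded along the rotation orbit, whereas stability confines it to the open interval with endpoints $\frac12\pm\frac{5\sqrt{170}}{68}$. In general dimension they describe the identified set as the image of the legal fibre, without determining its size. This raises the question studied here: *how much causation can a stable feedback system hide?*

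The use of stability to restrict comparative statics goes back to Samuelson (1941), and Leamer (1981) bounds two-equation systems through inequality constraints. Stability identifies linear non-Gaussian models with disjoint cycles (Lacerda et al., 2008). It also identifies Gaussian models on a known cycle of length at least three (Boushehrian et al., 2026). With unknown sensors and wiring, the feedback matrix is unidentified (Dadgostari and Nazemi, 2026b). We treat the case in which the state is observed and the wiring is unrestricted.

**Main results.** First, we determine the growth rate of hidden effects in linear models, to leading order in its exponent. A bound valid in every dimension and a matching construction give the same constant, $2\pi$.

Second, we characterize what stability identifies under monotone mechanisms. It implies one determinant inequality, and every twin satisfying that inequality strictly is a limit of almost surely stable systems with exactly the same observational law.

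Third, we bound average effects for every nondegenerate Gaussian law. For independent observations the bound has the correct order, which shows how much of the linear conclusion depends on linearity.

**Scope.** Stability is imposed at the factual equilibrium, and the noises are independent. The sharp rates concern independent Gaussian observations. The monotone characterization does not require Gaussianity or independence of the observations.

**Organization.** Section 2 defines the models. Section 3 treats linear twins, and Sections 4 and 5 treat monotone twins. Section 6 discusses related methods and limitations. Proofs are in the appendices.

## 2 Stable twins and effect queries

Throughout, $d\ge2$ and $0<r\le1$.

### 2.1 Linear twins

A linear twin is $V=BV+U$, where $B$ is real with zero diagonal, $I-B$ is invertible, and $U$ is centred Gaussian with positive diagonal covariance $\Omega$. Put $C=I-B$. Then $V\sim N(0,I)$ exactly when $CC^\top=\Omega$. Define

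$$
\chi_{\rm lin}(d,r)=\sup\{|B_{ij}|:\ CC^\top\text{ is diagonal},\ \rho(B)<r\}.
$$

In these models $C^{-1}=C^\top\Omega^{-1}$. Clamping $V_i$ one unit above its factual value therefore changes $V_j$ by $(C^{-1})_{ji}/(C^{-1})_{ii}=-B_{ij}$. Thus $\chi_{\rm lin}$ is also the supremum of the unit-level total effects. For two nodes, $B_{12}=-B_{21}$ and $\chi_{\rm lin}(2,r)=r$.

### 2.2 Monotone twins

Let $V_i=f_i(V_{-i},U_i)$, with independent uniform noises and each $f_i(v_{-i},\cdot)$ an increasing bijection $(0,1)\to\mathbb R$. This is the monotonicity condition T1 of Dadgostari and Nazemi (2026a). Inverting each equation gives the *rank map*

$$
g_i(v)=\Pr\{V_i\le v_i\mid \mathrm{do}(v_{-i})\}.
$$

We require $g:\mathbb R^d\to(0,1)^d$ to be a homeomorphism, so every unit has the unique equilibrium $g^{-1}(U)$. Where $g$ is $C^1$ with $\partial_ig_i>0$, the Jacobian of the mechanisms is

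$$
B(v)=I-\operatorname{diag}(Dg)^{-1}Dg.
$$

Fix a law $P$ with positive continuous density $p$. A *Jacobian restriction* is a nonempty open set $\mathcal K$ of zero-diagonal matrices on which $\det(I-B)>0$. If $d=2$, we require membership to depend only on the loop gain $B_{12}B_{21}$. Put $\kappa(\mathcal K)=\sup_{\mathcal K}\det(I-B)$.

The *legal fibre* $\mathcal F(P,\mathcal K)$ consists of the rank maps with equilibrium law $P$ that, on some open set of full measure, are $C^1$ with $\partial_ig_i>0$ and $B(v)\in\mathcal K$. On that set the usual change of variables (Spirtes, 1995; Mooij et al., 2011) gives

$$
p=\det(I-B)\prod_i\partial_ig_i. \tag{1}
$$

The stability restriction is $\mathcal K_r=\{B:\rho(B)<r\}$.

### 2.3 Average effects

For $P=N(0,\Sigma)$, let $Z_i=\Phi^{-1}(g_i(V))$ be the normal score of the $i$th noise. Define

$$
A=E[ZV^\top]\Sigma^{-1},\qquad \bar B_{ij}=-A_{ij}/A_{ii}\quad(i\ne j).
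$$

For linear twins, $\bar B=B$. Whenever Gaussian integration by parts applies, $\bar B_{ij}$ is the average of $B_{ij}(V)$ with positive weights $\partial_iZ_i$. Let $\chi_{\rm mon}(d,r)$ be the supremum of $|\bar B_{ij}|$ over $\mathcal F(N(0,I),\mathcal K_r)$.

## 3 Hidden effects in linear models

A small spectral radius does not bound the entries of a matrix. Combined with zero correlation, it does.

**Theorem 1 (Upper bound in every dimension).** For every $\delta>0$ there are $K,r_0>0$ such that, for all $r<r_0$ and all $d$,

$$
\log\{1+\chi_{\rm lin}(d,r)^2\}\le\max\bigl\{K^2r^2,\ 2d\,e^{-(2\pi-\delta)/r}\bigr\}.
$$

*Proof.* See Appendix A. □

**Theorem 2 (Exponentially large hidden effects).** There is an absolute constant $c>0$ such that, for every $r\in(0,1]$,

$$
\liminf_{d\to\infty}\frac1d\log\chi_{\rm lin}(d,r)\ge c\,r^6e^{-2\pi/r}.
$$

*Proof.* See Appendix B. □

**Corollary 3 (Sharp rate).** The lower and upper limits of $d^{-1}\log\chi_{\rm lin}(d,r)$ as $d\to\infty$ are both of the form $\exp\{-(2\pi+o(1))/r\}$ as $r\to0$. □

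**Interpretation.** No positive bound on the spectral radius gives a dimension-free identified interval. Nevertheless, for small $r$ the two-node scale $O(r)$ persists through $d\le e^{(2\pi-2\delta)/r}$.

The constant has an informal geometric explanation. The matrix $C$ has singular values at least one and diagonal entries equal to one. Its scalar analogue is confined between the unit circle and the line $\operatorname{Re}z=1$, a channel of width about $y^2/2$ at height $y$. Harmonic measure decays along this channel by $\exp\{-\pi\int_r^\infty 2y^{-2}dy\}=e^{-2\pi/r}$.

## 4 What stability identifies under monotone mechanisms

**Lemma 4 (The determinant bound).**

$$
\kappa(\mathcal K_r)=\kappa_d(r):=\Bigl(1+\frac{\lfloor d/2\rfloor}{\lceil d/2\rceil}\,r^2\Bigr)^{\lceil d/2\rceil}.
$$

*Proof.* See Appendix C. □

**Theorem 5 (Exactly one inequality survives).** Let $\mathcal K$ be a Jacobian restriction with $\kappa=\kappa(\mathcal K)<\infty$, and put $\mathcal K^{\det}=\{B:0<\det(I-B)<\kappa\}$.

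**Necessity.** Every pointwise limit $g$ of a sequence in $\mathcal F(P,\mathcal K)$ satisfies, on every box $J=\prod_i[a_i,b_i]$,

$$
\Bigl(\int_Jp^{1/d}\Bigr)^d\le\kappa\prod_i\int_{J_{-i}}\{g_i(b_i,v_{-i})-g_i(a_i,v_{-i})\}\,dv_{-i}. \tag{2}
$$

In particular, $p\le\kappa\prod_i\partial_ig_i$ on every open set where $g$ is $C^1$.

**Sharpness.** The fibre $\mathcal F(P,\mathcal K)$ is a uniformly dense subset of $\mathcal F(P,\mathcal K^{\det})$.

*Proof.* See Appendix C. □

**Corollary 6 (Counterfactuals that stability cannot exclude).** Let $g\in\mathcal F(P,\mathcal K^{\det})$. Clamp the nodes outside a set $F$ at $x$, and suppose $w\mapsto g_F(w,x)$ is a homeomorphism onto $(0,1)^F$. At every factual state, the counterfactual of $g$ is a limit of counterfactuals of members of $\mathcal F(P,\mathcal K)$, whatever post-intervention selection rules they use.

*Proof.* See Appendix C. □

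**Interpretation.** Two Jacobian restrictions with the same $\kappa$ have the same identifying content up to closure. For two nodes, $\det(I-B)$ is one minus the loop gain, so the two signs of feedback behave differently. A linear twin with gain $0.99$ is a limit of systems with the same law and almost-sure gain in $(-r^2,r^2)$, however small $r$ is. A linear twin with gain below $-r^2$ is not such a limit.

## 5 Effect bounds without linearity

**Theorem 7 (Average effects).** Put $\kappa=\kappa_d(r)$ and $\Theta=\Sigma^{-1}$. Every member of $\mathcal F(N(0,\Sigma),\mathcal K_r)$ satisfies

$$
|\bar B_{ij}|\le\frac\kappa2\Bigl(\frac{\Theta_{jj}}{\Theta_{ii}}\,\det\Sigma\prod_k\Theta_{kk}\Bigr)^{1/2}. \tag{3}
$$

Moreover,

$$
\chi_{\rm mon}(d,r)=\sqrt{\kappa-1}\ \text{ if }\kappa\le2,
\qquad
\frac\kappa6\le\chi_{\rm mon}(d,r)\le\frac\kappa2\ \text{ if }\kappa\ge2.
$$

*Proof.* See Appendix C. □

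**Interpretation.** With an observed Gaussian state, stability always gives a bounded identified set for average effects. Its size depends strongly on the mechanism class. As $r\to0$, the comparison is as follows.

| Mechanisms | Growth rate in $d$ | Nodes needed to hide a unit effect |
|---|---|---|
| Linear | $e^{-(2\pi+o(1))/r}$ | at least $e^{(2\pi-o(1))/r}$ |
| Monotone | $\frac12\log(1+r^2)$ | $(2\log2+o(1))/r^2$ |

## 6 Discussion and limitations

**Relation to existing theory.** The linear upper bound uses triangular truncation. Lemma A.2 follows the determinant method behind Matsaev's theorems (Gohberg and Krein, 1970), and we do not claim it as new. Related estimates appear in Kahan (1973) and Sukochev et al. (2019). We prove it because its leading constant is needed. The construction uses classical facts about Toeplitz matrices, including their exponentially small singular values (Böttcher and Silbermann, 1999). The additional work on both sides is to exploit or enforce the unit diagonal together with zero correlation.

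Measure-preserving changes of noise are a known source of non-identification (Hyvärinen and Pajunen, 1999; Benkard and Berry, 2006). Theorem 5 determines what they can achieve under monotonicity and a Jacobian restriction. Its oscillating flows come from constrained convex integration (Müller and Šverák, 1999). It is also related to theorems prescribing derivatives outside small sets (Alberti, 1991; Goldstein et al., 2025). The Jensen step in Theorem 7 is familiar from Talagrand (1996).

**Regularity and stability scope.** The approximating systems in Theorem 5 oscillate rapidly. They need not be differentiable on a null set, and their basins of attraction may be small. For a smooth twin, stopping the construction early gives smooth approximants that are stable with probability arbitrarily close to one. Uniform derivative bounds, known support, or stability after every intervention may give smaller identified sets.

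**Open problems.** We have not determined the exact linear rate at a fixed $r$, including $r=1$, or the sharp linear rate for correlated observations. The factor of three in Theorem 7 also remains.

## 7 Conclusion

Stability limits hidden causation in every dimension, but the limit grows exponentially with the number of variables. In linear twins the growth is extremely slow when feedback dissipates quickly. Under monotone mechanisms only a determinant bound remains, and large effects become compatible with independent observations much sooner.

## Appendix A. Technical arguments for the linear upper bound

Write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Frobenius norm, $\sigma_k$ for the $k$th largest singular value, and $\|\cdot\|_{(k)}=\sigma_1+\dots+\sigma_k$. For Hermitian $L$, let $\mathcal HL$ be the Hermitian zero-diagonal matrix for which $L+i\mathcal HL$ is upper triangular. Entrywise calculation gives

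$$
\|\mathcal HL\|_2\le\|L\|_2,\qquad \operatorname{tr}(X\mathcal HL)=-\operatorname{tr}(L\mathcal HX).
$$

### A.1 Triangular matrices

**Lemma A.1 (Moving singular values).** Let $C=SW$ be upper triangular, with $S\succ0$ and $W$ unitary. Let $L$ be Hermitian and commute with $S$. There is a unitary $W'$ such that $C'=e^LSW'$ is upper triangular and $C'_{kk}/C_{kk}\in[e^{-\|L\|},e^{\|L\|}]$. For every unitarily invariant norm $N$,

$$
N(W'-W)\le\sup_{U\text{ unitary}}N\{\mathcal H(U^*LU)\}.
$$

*Proof.* Solve $\dot W_t=iW_t\mathcal HL_t$ on the unitary group, where $L_t=W_t^*LW_t$ and $W_0=W$. Then $C_t=e^{tL}SW_t$ satisfies $\dot C_t=C_t(L_t+i\mathcal HL_t)$. The last factor is upper triangular, and its diagonal is real and bounded by $\|L\|$. Take $t=1$. □

**Lemma A.2 (Truncating a projection).** For an orthogonal projection $\Pi$ of rank $n$ and $1\le k\le d$,

$$
\|\mathcal H\Pi\|_{(k)}\le k\{\pi^{-1}\log^+(n/k)+7\}.
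$$

*Proof.* Let $X$ be an orthogonal projection of rank $k$, and let $\lambda_j$ be the eigenvalues of $H=\mathcal HX$. Then $\sum\lambda_j=0$ and $\sum\lambda_j^2\le k$. For $t>0$,

$$
\sum_j\log(1+X_{jj}/t)-\sum_j\log(1+i\lambda_j/t)=\int_0^1\operatorname{tr}\{X(tI+sX+iH)^{-1}\}\,ds.
$$

The first sum lies in $[0,k/t]$. The integrand has nonnegative real part and modulus at most $k/t$. Hence

$$
\sum_j\log(1+\lambda_j^2/t^2)\le 2k/t,\qquad\Bigl|\sum_j\arctan(\lambda_j/t)\Bigr|\le k/t. \tag{4}
$$

For real $x$,

$$
(x-1)_+\le\frac1{2\pi}\int_1^\infty\log(1+x^2/y^2)\,dy+\frac{x-\arctan x}2+2\log(1+x^2).
$$

This is immediate for $|x|\le1$. For $|x|\ge1$, it follows because the first two terms on the right sum to at least $x_+-\frac1{2\pi}\log(1+x^2)-\frac1\pi-\frac\pi4$.

Suppose $n>k$, and apply this inequality to $x=\pm\lambda_j/t$ with $t=k/n$. Using (4), and the bound $\sum_j\log(1+\lambda_j^2/y^2)\le k/y^2$ for $y\ge1$, gives

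$$
\sum_j(\pm\lambda_j-t)_+\le\frac k\pi\log\frac nk+5k.
$$

Since $\pm\operatorname{tr}(\Pi H)\le nt+\sum_j(\pm\lambda_j-t)_+$, we obtain

$$
|\operatorname{tr}(X\mathcal H\Pi)|\le k\{\pi^{-1}\log^+(n/k)+6\}.
$$

For $n\le k$ this follows from Cauchy–Schwarz. Finally, $\|\mathcal H\Pi\|_{(k)}=\operatorname{tr}\{(X_+-X_-)\mathcal H\Pi\}$ for projections with ranks $k_++k_-=k$. Add the two bounds and use $\sum_\pm k_\pm\log(k/k_\pm)\le k\log2$. □

### A.2 Bounding the rows

**Theorem 1.** Put $\ell_i=\frac12\log(1+\sum_jB_{ij}^2)$. After a unitary similarity, $C=SW$ is upper triangular, and there is an orthonormal basis $(u_i)$ with

$$
Su_i=e^{\ell_i}u_i,\qquad u_i^*Cu_i=1. \tag{5}
$$

Let $n(\ell)=\#\{i:\ell_i>\ell\}$ and $m(\ell)=\sum_{\ell_i>\ell}\ell_i$. Note that $m(0)=\log|\det C|\le d$.

*Step 1: truncation.* Fix $\ell>0$. Put $D=e^{-(\log S-\ell)_+}$, with $Du_i=\delta_iu_i$, and $S_1=DS$. Lemma A.1 gives an upper triangular $C_1=S_1W_1$.

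A second application, with $L=-\log S_1$, gives a triangular unitary matrix. It is diagonal and has the same diagonal arguments as $C$, so it is within $\arcsin r$ of $I$. Since $\log S_1=\int_0^\ell\mathbf 1\{\log S>s\}\,ds$, Lemma A.2 yields

$$
\sigma_k(W_1-I)\le\arcsin r+\frac1\pi\int_0^\ell\log^+\frac{n(s)}k\,ds+7\ell. \tag{6}
$$

*Step 2: using the unit diagonal.* Let $0<\varepsilon<1$, $16\sqrt\ell\le\varepsilon^2$, and $\beta^2=2(1-e^{-\ell})$. We claim that, for $0\le j<d$,

$$
\sigma_{j+1}(W_1-I)\le(1-\varepsilon)\beta\quad\Longrightarrow\quad m(\ell)\le200j/\varepsilon^2. \tag{7}
$$

Under the hypothesis, write $W_1-I=X+Y$ with $\|X\|\le(1-\varepsilon)\beta$, $\|Y\|\le2$, and $\operatorname{rank}Y\le j$.

The matrix $Q=C^{-1}C_1=W^*DW_1$ is an upper triangular contraction with positive diagonal. Moreover $Q_{kk}\ge\frac12$, because $|(C_1)_{kk}|\ge1$ and $|C_{kk}|\le2$. Put

$$
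G=2I-Q-Q^*,\qquad h=\|I-Q\|_2^2,\qquad q=\sum_i(1-\delta_i^2).
$$

Then $0\preceq G\preceq4I$ and $\operatorname{tr}G=h+q$. Since $C_1Q^*=D^2C$, equation (5) gives

$$
q=\operatorname{tr}(C-C_1Q^*)=\operatorname{tr}\{C_1(Q^{-1}+Q-2I)\}+\operatorname{tr}(C_1G).
$$

By triangularity, the first trace on the right equals $\sum_k(C_1)_{kk}(Q_{kk}^{-1}+Q_{kk}-2)$, whose real part is nonnegative. Also $\|I-C_1+Y\|\le\beta+e^\ell-1\le2\sqrt\ell$. Therefore

$$
h\le\operatorname{Re}\operatorname{tr}\{(I-C_1)G\}\le2\sqrt\ell\,(h+q)+8j,
$$

and so $h\le4\sqrt\ell\,q+16j$.

For $\ell_i>\ell$, equation (5) gives

$$
\beta_i^2:=\|u_i^*W-\delta_iu_i^*\|^2=(1-\delta_i^2)+\delta_i^2\beta^2\ge\beta^2\ge\ell.
$$

Thus $b=\sum_{\ell_i>\ell}\beta_i^2$ bounds both $q$ and $\ell n(\ell)$. The identity

$$
u_i^*W(I-Q)=(u_i^*W-\delta_iu_i^*)-\delta_iu_i^*(X+Y)
$$

implies $\varepsilon\beta_i\le\|u_i^*W(I-Q)\|+\|u_i^*Y\|$. Squaring and summing gives

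$$
\varepsilon^2b\le2h+8j\le8\sqrt\ell\,b+40j,
$$

so $b\le80j/\varepsilon^2$. Finally,

$$
m(\ell)-\ell n(\ell)=-\sum_k\log Q_{kk}\le2\sum_k(1-Q_{kk})=h+q.
$$

These bounds prove (7).

*Step 3: integration over levels.* Fix $\varepsilon$ and $K>1$, put $\ell_*=K^2r^2/2$, and let $r$ be small. If $m(\ell_*)=0$, every $\ell_i\le\ell_*$ and we are done. Otherwise $a(s)=\log\{d/m(s)\}$ is finite, nonnegative, and nondecreasing on $[0,\ell_*]$.

For $r^2/2\le\ell\le\ell_*$, take $k=\lceil\varepsilon^2m(\ell)/200\rceil$. By (7), $\sigma_k(W_1-I)>(1-\varepsilon)\beta$. For $s\le\ell$, the bound $n(s)\le m(s)/s$ gives

$$
\log^+\{n(s)/k\}\le a(\ell)-a(s)+\log\{200/(\varepsilon^2s)\}.
$$

Substitution in (6) yields, uniformly in $d$ and $\ell$,

$$
\int_0^\ell\{a(\ell)-a(s)\}\,ds\ge\pi\{(1-\varepsilon)\sqrt{2\ell}-r-o(r)\}.
$$

Almost everywhere, the left side is $\ell^2\bar a'(\ell)$, where $\bar a(\ell)=\ell^{-1}\int_0^\ell a$. Integrating with $\ell=x^2r^2/2$ gives

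$$
a(\ell_*)\ge\bar a(\ell_*)\ge\frac{4\pi}r\Bigl\{\int_1^K\frac{(1-\varepsilon)x-1}{x^3}\,dx-o(1)\Bigr\}.
$$

The integral tends to $\frac12$ as $\varepsilon\to0$ and $K\to\infty$. Choosing these constants first and then $r_0$, we obtain $\max_i\ell_i\le m(\ell_*)\le d\,e^{-(2\pi-\delta)/r}$. □

## Appendix B. Technical arguments for the linear construction

Since $\chi_{\rm lin}$ is nondecreasing in $r$, we may fix a small $r$. Constants in $O(\cdot)$ are absolute. Those in $O_r(\cdot)$ may depend on $r$ but not on matrix size.

### B.1 Blocks and defects

A *block* is a complex matrix $C=SW$ with spectrum in $|z-1|<r$. Its *levels* are its singular values. Its *defect* at level $s$ is $\operatorname{Re}\operatorname{tr}\{\Pi_s(C-I)\}$, where $\Pi_s$ is the corresponding spectral projection of $S$. Defects add under direct sums.

A real matrix of trace zero is orthogonally similar to one with zero diagonal. To see this, choose a unit vector on which its quadratic form vanishes and use induction.

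Suppose all defects of a block of size $n$ vanish. Regard it as an operator on $\mathbb R^{2n}$, and apply this fact to the compression of $C-I$ to each eigenspace of $S$. In the resulting basis, $C=I-B$ has unit diagonal and orthogonal rows, $\rho(B)<r$, and

$$
\max_{i,j}B_{ij}^2\ge(\|C\|^2-1)/(2n). \tag{8}
$$

We will construct a block of very large norm and then cancel its defects.

Put $s_-=\sqrt{1+r^4}$, $s_+=\sqrt{1+(r-r^2)^2}$, and $\bar s=e^5$. Call the levels in $[s_-,s_+]$ *free*. At a free level $s$, any number $z$ with $|z|=s$ and $|\operatorname{Re}z-1|\le r^4/3$ is a block. Hence a defect $x$ at that level can be cancelled by at most $3r^{-4}|x|+1$ scalar blocks.

Fix a finite grid from $s_-$ to $\bar s$ with successive ratios at most $e^\eta$. The mesh $\eta>0$ will be chosen small in terms of $r$. Consider a triangular block of size $n$ with left singular vectors $u_i$. Lemma A.1 lets us round its levels in $[s_-,\bar s]$ to adjacent grid points. Each eigenvalue moves by $O(\eta)$, and $\|W'-W\|_2\le\eta\sqrt n$. Consequently,

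$$
|\operatorname{tr}(C'-C)|+\sum_{i:\,\sigma_i\le\bar s}|u_i^*(C'-C)u_i|=O(\eta n). \tag{9}
$$

Let $T_n(\psi)$ be the upper triangular Toeplitz matrix formed from the Taylor coefficients of $\psi$ at zero. This map is multiplicative, $T_n(\psi)$ has the single eigenvalue $\psi(0)$, and $\|T_n(\psi)\|\le\sup|\psi|$ for $\psi$ analytic in the unit disk.

Suppose $\psi$ is also continuous on the closed disk. Write $T_n(\psi)=S_nW_n$, and let $\mu$ be normalized arc length. The Szegő limits state that

$$
\frac1n\operatorname{tr}\{F(S_n)T_n(\psi)^j\}\to\int F(|\psi|)\psi^j\,d\mu,\qquad j=0,1, \tag{10}
$$

for piecewise continuous $F$ with no jump at an atom of the law of $|\psi|$. Indeed, for polynomial $\psi$ and even polynomial $F$, the product differs from a Toeplitz matrix in a bounded number of entries. Approximation gives the general case.

### B.2 Cancelling one defect

**Lemma B.1.** There is $\omega\asymp e^{-2\pi/r}$ such that the following holds for sufficiently small $\eta$. For every grid level $s>s_+$ and every real $x$, some block has all its levels on the grid and at most $s$, and has:

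1. defect exactly $x$ at $s$;
2. size at most $2|x|/\omega+O_r(1)$;
3. total absolute defect at most $|x|/2+O_r(1)$ at the other non-free levels.

*Proof.* For $s\in[s_+,\bar s]$, consider the Jordan domains and base points

$$
\mathcal O_s^\pm=\{s_-<|z|<s,\ \pm(\operatorname{Re}z-1)>0\},\qquad z^+=1+\tfrac{r^2}4,\qquad z^-=1-\tfrac{r^2}4+i(r-r^2).
$$

Let $\psi$ map the disk conformally onto $\mathcal O_s^\pm$, with $\psi(0)=z^\pm$. Then $T_n(\psi)$ is a block with levels in $[s_-,s]$. Put

$$
\omega^\pm=\int_{|\psi|=s}|\operatorname{Re}\psi-1|\,d\mu,\qquad\zeta^\pm=\int_{|\psi|=s}\psi\,d\mu.
$$

*Size of the top defect.* The mean value property gives $\omega^+\ge r^2/4-(s_--1)$.

For $\omega^-$, put $w=(z-1-ir^2)/(z-1+ir^2)$ and $N=\pi/\arctan r^2$. Then $w^N$ maps $\{|z|>s_-,\ \operatorname{Re}z<1\}$ onto the upper half-plane and sends infinity to $1$. The function

$$
h(z)=2Nr^2\operatorname{Im}\frac1{1-w^N}
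$$

is positive and harmonic there. It vanishes on the finite boundary and equals $1-\operatorname{Re}z+O_r(1)$ near infinity. The maximum principle gives $h\le1-\operatorname{Re}z$, and hence

$$
\omega^-\ge\int h(\psi)\,d\mu=h(z^-).
$$

At $z^-$, we have $N\log w=-2\pi i/(z^--1)+O(r)$. Its real part is $-2\pi/r+O(1)$ and its imaginary part is $\pi/2+O(r)$. Thus $\omega^\pm\ge\omega$, uniformly in $s$, for some $\omega\asymp e^{-2\pi/r}$.

Neither $\zeta^\pm$ vanishes. Clearly $\operatorname{Re}\zeta^+>0$. The harmonic extension of $\operatorname{Im}z\,\mathbf 1\{|z|=s\}$ to $\mathcal O_s^-$ is odd under conjugation, hence positive in the upper half, so $\operatorname{Im}\zeta^->0$. Both quantities are continuous in $s$, as one sees by writing them as expectations at Brownian exit points. Their moduli therefore have a positive lower bound on $[s_+,\bar s]$.

*Exact adjustment.* Let $s$ be a grid point. Choose $s'\in(se^{-\eta},s)$ with $\mu\{s'<|\psi|<s\}\le\eta$. Round the levels of $T_n(\psi)$ above $s'$ up to $s$, round the others down, and multiply the block by $e^{i\alpha}$.

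On the circle, $\operatorname{Re}\psi=1$ wherever $s_-<|\psi|<s$, and $|\psi|$ has no atoms in that range. By (9) and (10), for large $n$ the defects strictly between $s_-$ and $s$ have total absolute value $O((\eta+|\alpha|)n)$. The defect at $s$ is

$$
n\bigl[\operatorname{Re}(e^{i\alpha}\zeta^\pm)-\mu\{|\psi|=s\}+O(\eta)\bigr].
$$

At $\alpha=0$ the main term in brackets is $\pm\omega^\pm$. Let $|\alpha|$ range up to a small multiple of $\omega$. The main term then sweeps an interval whose length is bounded below uniformly in $s$.

Choose $\eta$ much smaller than this length and than $\omega$. The spectrum stays in $|z-1|<r$, and the intermediate defects total at most $\omega n/4$. By continuity in $\alpha$, the attainable top defects include $nJ$ for all large $n$, where $J\subset\pm[\omega/2,\infty)$ is a fixed nondegenerate interval.

These sets cover all sufficiently large $x$ of either sign. Each remaining $x$ is the sum of two such values of size $O_r(1)$. □

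### B.3 The large level

**Theorem 2.** Let $\phi$ be a Möbius map from the unit disk onto the disk of radius $2$ centred at $z_0=2+\log s_-$. Normalize it so that $\phi(0)=r^2$ and $\phi(a)=z_0+i\pi/2$ with $a>0$. Invariance of the pseudohyperbolic distance gives $1-a\asymp r^2$. Put

$$
b(w)=\frac{a-w}{1-aw},\qquad C=T_n(e^\phi/b).
$$

The eigenvalue of $C$ is $e^{r^2}/a=1+O(r^2)$.

The matrix $I-T_n(b)^*T_n(b)$ has rank one and $\det T_n(b)=a^n$. So $T_n(b)$ has singular values $1,\dots,1,a^n$. Since $s_-\le|e^\phi|\le\bar s$, the block $C$ has $n-1$ levels in $[s_-,\bar s]$ and one level at least $a^{-n}$.

The function $e^\phi/b$ equals $R/(1-w/a)$ plus a bounded analytic function, where $R=e^{\phi(a)}(1-a^2)/a$ is purely imaginary and nonzero. Hence, in operator norm,

$$
C=Rxy^\top+O_r(1),\qquad x_j=a^j,\quad y_j=a^{-j}.
$$

Up to phase, its top left singular vector is $u=x/\|x\|+O_r(a^n)$. Since $y^\top x=n$, we get $u^*Cu=Rn+O_r(1)$.

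Round the other levels to the grid. By (9), $u^*C'u=Rn+O(\eta n)+O_r(1)$. For small $\eta$ and large $n$, multiplication by some $e^{i\alpha}$ with $|\alpha|\le r/2$ makes its real part exactly one. The result is a block whose large level has defect zero and whose other defects total $O(n)$ in absolute value.

Now cancel the non-free grid levels in decreasing order, using Lemma B.1. Cancelling a defect $x$ reduces the total absolute non-free defect by at least $|x|/2-O_r(1)$. All these steps together therefore add size $O(n/\omega)+O_r(1)$. Cancelling the free levels then multiplies the size by $O(r^{-4})$.

For every large $n$, we obtain a block with no defects, size $O(r^{-4}e^{2\pi/r}n)$, and norm at least $a^{-n}$. Apply (8), use $\log(1/a)\asymp r^2$, and add isolated nodes to reach intermediate dimensions. □

## Appendix C. Technical arguments for monotone mechanisms

### C.1 The determinant inequality

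**Lemma 4.** The eigenvalues $\lambda$ of $B\in\mathcal K_r$ sum to zero, and $\det(I-B)=\prod|1-\lambda|$. For even $d$, apply the arithmetic–geometric mean inequality to $\sum|1-\lambda|^2\le d(1+r^2)$. Eigenvalues approaching $\pm ir$ give equality in the limit.

For odd $d$, separate a real eigenvalue $-x$. The same argument bounds the determinant by

$$
(1+x)\{1+r^2-2x/(d-1)\}^{(d-1)/2}.
$$

The maximum is $\kappa_d(r)$, at $x=r^2(d-1)/(d+1)$. It is approached when the remaining eigenvalues approach conjugate pairs of modulus $r$ and real part $x/(d-1)$. These spectra are realized with zero diagonal by the fact in Appendix B.1. □

**Theorem 5, necessity.** For a member of the fibre, (1) and Hölder's inequality give $(\int_Jp^{1/d})^d\le\kappa\prod_i\int_J\partial_ig_i$. The integral of the derivative of an increasing function is at most its increment, which proves (2). Bounded convergence preserves (2). Shrinking $J$ gives the pointwise statement. □

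### C.2 Approximation with the same observational law

**Theorem 5, sharpness.** The function $\det(I-B)$ is nonconstant and affine in each entry, so it has no local maximum. Thus $\mathcal K\subset\mathcal K^{\det}$.

For a matrix $M$ with positive diagonal, put $\Delta(M)=\det M/\prod_iM_{ii}$. Let $\mathcal U$ be the open set of such matrices with $0<\Delta<\kappa$. Let $\mathcal G\subset\mathcal U$ be the open subset on which $I-\operatorname{diag}(M)^{-1}M\in\mathcal K$.

A *rearrangement* of a cube is a smooth volume-preserving diffeomorphism equal to the identity near the boundary. For $M\in\mathcal U$, define

$$
\alpha(M)=\sup_R\operatorname{vol}\{u:DR(u)M\in\mathcal G\},
$$

where $R$ ranges over rearrangements of the unit cube with $DR\,M\in\mathcal U$ everywhere. Compactness and Fatou's lemma show that $\alpha$ is lower semicontinuous. It equals one on $\mathcal G$. We will show that it equals one on all of $\mathcal U$.

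*Step 1: patching.* Let $M(\cdot):O\to\mathcal U$ be continuous on a bounded open set, and let $\varepsilon>0$. A nearly optimal rearrangement for $M(u_0)$, after rescaling, remains admissible and nearly as effective on all small cubes centred at $u_0$.

Apply Vitali's covering theorem at the Lebesgue points of $\alpha\circ M$. This gives a map $R$ made of rearrangements of finitely many disjoint, arbitrarily small closed cubes in $O$, such that $DR(u)M(u)\in\mathcal U$ and

$$
\operatorname{vol}\{DR\,M\in\mathcal G\}\ge\int_O\alpha(M(u))\,du-\varepsilon. \tag{11}
$$

By composition, $\alpha(M)\ge\int\alpha(DR(u)M)\,du$ for every constant $M$ and every admissible $R$.

*Step 2: concavity.* Suppose $M+ta\xi^\top$ lies in $\mathcal U$ and has constant determinant for $t\in[t_-,t_+]$, where $t_-<0<t_+$. After rescaling $a$, write it as $(I+ta\nu^\top)M$ with $|\nu|=1$ and $a\perp\nu$.

Choose a smooth cutoff $0\le\theta\le1$, supported inside the cube and equal to one on most of it. Choose a smooth periodic $H$ with $H''\in[t_-,t_+]$, and with $H''$ at the endpoints on most of each period. Put

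$$
\Psi=\lambda^{-2}\theta(u)H(\lambda\nu\cdot u),\qquad X=(\nu\cdot\nabla\Psi)a-(a\cdot\nabla\Psi)\nu.
$$

Then $\operatorname{div}X=0$, $X=O(\lambda^{-1})$, $\nu\cdot X=O(\lambda^{-2})$, and $DX=\theta H''a\nu^\top+O(\lambda^{-1})$. In unit time, the phase $\lambda\nu\cdot u$ moves by $O(\lambda^{-1})$ along the flow. Since $(a\nu^\top)^2=0$, the time-one map is a rearrangement with

$$
DR=I+\theta H''a\nu^\top+O(\lambda^{-1}).
$$

It is admissible for large $\lambda$. Because $H''$ has mean zero, Step 1 and lower semicontinuity give

$$
\alpha(M)\ge\frac{t_+\,\alpha(M+t_-a\xi^\top)-t_-\,\alpha(M+t_+a\xi^\top)}{t_+-t_-}. \tag{12}
$$

In particular, $\alpha$ is constant on any such line contained entirely in $\mathcal U$, being bounded and concave there.

*Step 3: equal determinants.* We claim that $\alpha(M)=1$ whenever $\Delta(M)=\det(I-B')$ for some $B'\in\mathcal K$. If $d=2$, then $M\in\mathcal G$ already.

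Let $d\ge3$. A *move* changes the off-diagonal entries of one row and preserves the determinant. By Step 2, moves preserve $\alpha$. It suffices to connect by moves any two matrices $I-B$ with the same nonzero determinant. View $B_{ij}$ as the weight of the edge $j\to i$.

The determinant is affine in each row, so we can give each row in turn at most one nonzero off-diagonal entry. The cycles are then disjoint, and the determinant is $\prod(1-w)$ over their gains $w$. Edges on no cycle can be deleted. Shorten each cycle to a two-cycle by replacing one node's parent with its child, keeping the gain.

Two cycles $\{1,2\}$ and $\{3,4\}$ with gains $w,w'$ can be merged in three moves:

1. Add the edge $1\to3$ with weight one.
2. Replace row 1 by the edge $3\to1$ with weight $w(1-w')$.
3. Replace row 3 by an edge $4\to3$ that gives $\{3,4\}$ the gain $1-(1-w)(1-w')$.

We arrive at the empty graph or at one two-cycle $\{i,j\}$, whose gain $w\neq0$ is fixed by the determinant. For $k\notin\{i,j\}$ and $t\ne0$, add $i\to k$ with weight $t$, replace row $i$ by $k\to i$ with weight $w/t$, and delete $i\to j$. Repeating this reaches every weighted two-cycle of gain $w$, which proves the claim.

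*Step 4: smaller determinants.* Given $M\in\mathcal U$, choose $B'\in\mathcal K$ with $\det(I-B')>\Delta(M)$. There are $a,\xi$ with

$$
\xi^\top M^{-1}a=0,\qquad (a_1\xi_1)(a_2\xi_2)<0.
$$

For $d\ge3$, take $a_1a_2(M^{-1}a)_3\ne0$, set $\xi_1=a_1$ and $\xi_2=-a_2$, and solve for $\xi_3$. For $d=2$, take $a=M(1,\tau)^\top$ and $\xi=(\tau,-1)^\top$, with small $\tau\ne0$ satisfying $\tau M_{21}\ge0$.

Along $M+ta\xi^\top$ the determinant is constant, while in each direction a diagonal entry decreases to zero. Hence $\Delta$ first reaches $\det(I-B')$ at times $t_-<0<t_+$, and the intervening segment lies in $\mathcal U$. Step 3 and (12) give $\alpha(M)=1$.

*Step 5: passage to the limit.* Let $g\in\mathcal F(P,\mathcal K^{\det})$, with regular open set $O$. We construct $g^n=R_n\circ\dots\circ R_1\circ g$ and increasing compact sets $E_n\subset O$ such that

$$
Dg^n\in\mathcal U\text{ on }O,\qquad Dg^n\in\mathcal G\text{ on }E_n,\qquad P(\operatorname{int}E_n)>1-1/n.
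$$

Start with $g^0=g$ and $E_0=\varnothing$. To obtain $R_{n+1}$, apply (11) on $g^n(O\setminus E_n)$ to the field $Dg^n\circ(g^n)^{-1}$. Since $\alpha\equiv1$, a suitable $E_{n+1}$ exists. Each $g_i^n$ is strictly increasing in $v_i$, because it has positive derivative on $O$ and agrees with $g_i$ outside a compact subset of $O$.

Choose the cubes so small that the compositions $R_n\circ\dots\circ R_1$ and their inverses converge uniformly, with arbitrarily small total displacement. Also keep the total displacement after stage $n$ below one third of the positive number

$$
\min\{g_i^n(v+te_i)-g_i^n(v):\ i\le d,\ |v|\le n,\ 1/n\le t\le n\}.
$$

The limit $R_\infty$ is a volume-preserving homeomorphism of the closed cube that fixes its boundary. The last condition preserves strict monotonicity. Thus $R_\infty\circ g$ is a rank map with equilibrium law $P$, arbitrarily close to $g$. It agrees with $g^n$ on $E_n$, so it belongs to $\mathcal F(P,\mathcal K)$. □

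### C.3 Counterfactuals and average effects

**Corollary 6.** Take $g^n\in\mathcal F(P,\mathcal K)$ with $\varepsilon_n=\sup|g^n-g|\to0$. Put $G=g_F(\cdot,x)$. At the factual state $v$, a counterfactual of $g^n$ solves $g^n_F(w,x)=g_F^n(v)$. Every solution satisfies $|G(w)-g_F(v)|\le2\varepsilon_n$, so all solutions converge to $G^{-1}(g_F(v))$. For large $n$ a solution exists, by Brouwer's theorem applied to

$$
y\mapsto y-g_F^n(G^{-1}(y),x)+g_F^n(v)
$$

on the closed ball of radius $2\varepsilon_n$ about $g_F(v)$. □

**Theorem 7.** Both $Z$ and $\Sigma^{-1/2}V$ are standard Gaussian vectors. Their cross-covariance $A\Sigma^{1/2}$ is a contraction, so $A^\top A\preceq\Theta$.

Since $Z_i$ is increasing in $v_i$, Stieltjes integration by parts gives $A_{ii}\ge E\,\partial_iZ_i$. By (1), $\prod_i\partial_iZ_i\ge p(V)/\{\kappa\varphi_d(Z)\}$, where $\varphi_d$ is the standard Gaussian density. Jensen's inequality yields

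$$
\sum_i\log A_{ii}\ge-\log\kappa-\tfrac12\log\det\Sigma.
$$

Put $x_i=A_{ii}/\sqrt{\Theta_{ii}}\in(0,1]$ and $\Gamma=\kappa(\det\Sigma\prod_k\Theta_{kk})^{1/2}$. Then $x_ix_j\ge1/\Gamma$ and $A_{ij}^2\le\Theta_{jj}(1-x_j^2)$. Hence

$$
|\bar B_{ij}|\le(\Theta_{jj}/\Theta_{ii})^{1/2}\,\Gamma x_j\sqrt{1-x_j^2},
$$

which proves (3).

Now let $\Sigma=I$ and $\kappa\le2$. The rows of $A$ also have norm at most one. If $x_i\ge x_j$, then $x_i^2\ge1/\kappa$ and $\bar B_{ij}^2\le(1-x_i^2)/x_i^2\le\kappa-1$. Otherwise $x_j^2\ge1/\kappa\ge\frac12$, and $\bar B_{ij}^2\le\kappa^2x_j^2(1-x_j^2)\le\kappa-1$.

For the lower bounds, let $W$ be a rotation with positive diagonal and $\prod_iW_{ii}>1/\kappa$. The linear twin $Z=WV$ has $\det(I-B)=1/\prod_iW_{ii}<\kappa$. By Theorem 5 it is a uniform limit of members of $\mathcal F(N(0,I),\mathcal K_r)$. Their normal scores converge pointwise and have a fixed law, so they converge in $L^2$. Thus $\chi_{\rm mon}\ge|W_{12}|/W_{11}$.

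Planar rotations give $\chi_{\rm mon}\ge\sqrt{\kappa-1}$, which is at least $\kappa/6$ for $2\le\kappa\le12$. If $\kappa>12$, then $d\ge3$. Rotate the first three coordinates about $(0,1,1)$ through the angle $\vartheta$ with $\cos\vartheta=4/\kappa$. The diagonal product is $\cos\vartheta\,(1+\cos\vartheta)^2/4>1/\kappa$, and

$$
\frac{|W_{12}|}{W_{11}}=\frac{\sqrt{\kappa^2-16}}{4\sqrt2}\ge\frac\kappa6.\qquad\square
$$

## References

Alberti, G. (1991). A Lusin type theorem for gradients. *J. Funct. Anal.* 100.

Benkard, C. L., and Berry, S. (2006). On the nonparametric identification of nonlinear simultaneous equations models: Comment on Brown (1983) and Roehrig (1988). *Econometrica* 74.

Böttcher, A., and Silbermann, B. (1999). *Introduction to Large Truncated Toeplitz Matrices.* Springer.

Boushehrian, A., Salehkaleybar, S., and Kiyavash, N. (2026). Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781.

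Dadgostari, F., and Nazemi, N. (2026a). Equilibrium causal digital twins: Validation, transport, and identification limits. arXiv:2607.21667.

Dadgostari, F., and Nazemi, N. (2026b). Equilibrium causal games: Separation, identification, and the identifiability of cyclic latent states. arXiv:2607.19531.

Ghassami, A., Yang, A., Kiyavash, N., and Zhang, K. (2020). Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML.*

Gohberg, I. C., and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space.* AMS.

Goldstein, P., Grochulska, Z., and Hajłasz, P. (2025). Constructing diffeomorphisms and homeomorphisms with prescribed derivative. *Adv. Math.*

Hyvärinen, A., and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12.

Kahan, W. (1973). Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$. *Proc. Amer. Math. Soc.* 39.

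Lacerda, G., Spirtes, P., Ramsey, J., and Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. *UAI.*

Leamer, E. E. (1981). Is it a demand curve, or is it a supply curve? Partial identification through inequality constraints. *Rev. Econ. Stat.* 63.

Mooij, J. M., Janzing, D., Heskes, T., and Schölkopf, B. (2011). On causal discovery with cyclic additive noise models. *NeurIPS.*

Müller, S., and Šverák, V. (1999). Convex integration with constraints and applications to phase transitions and partial differential equations. *J. Eur. Math. Soc.* 1.

Samuelson, P. A. (1941). The stability of equilibrium: Comparative statics and dynamics. *Econometrica* 9.

Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. *UAI.*

Sukochev, F., Tulenov, K., and Zanin, D. (2019). The optimal range of the Calderón operator and its applications. *J. Funct. Anal.* 277. Corrigendum, arXiv:2004.13311.

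Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
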